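# Pair Effects and the Distance Coefficient in Three-Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrestricted country-pair effects absorb the distance variable of a gravity model. We ask how many pair effects the distance coefficient can tolerate when the affected pairs are unknown and all exporter-year and importer-year effects are left free. We answer this question for great-circle distance, without any condition on where the countries lie. As the number of countries grows, the coefficient is identified for every geography up to a share of one half of the pairs. Its estimation error can be bounded uniformly over geographies if and only if the number of pair effects is below an explicit Turán-type number, which is about one eighth of the pairs. Clustering of countries is the only obstacle between one eighth and one half. Below these thresholds, a polynomial-time estimator attains the minimax rate, even where the fixed effects themselves are not identified.

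## 1 Introduction

Consider the gravity model of [Tinbergen (1962)] with three families of fixed effects,

$$y_{ijt}=\beta d_{ij}+\underbrace{\alpha_{it}+\gamma_{jt}}_{\text{Country-Year Effects}}+\underbrace{\mu_{ij}}_{\text{Pair Effects}}+\varepsilon_{ijt},\tag{1.1}$$

for countries $i\ne j$ in $\{1,\dots,N\}$ and years $t\in\{1,\dots,T\}$. Here $y_{ijt}$ is the log of exports from $i$ to $j$, and $d_{ij}$ is the log of their distance. There are $n=N(N-1)$ ordered pairs. The parameter of interest is the distance elasticity $\beta$; see [Head and Mayer (2014)] for its role in trade.

[Chiang, Rodrigue, and Sasaki (2019)] let the lasso choose among the country, year and country-year effects, and develop inference under sparsity. They leave out $\mu_{ij}$, noting that the distance coefficient is lost once pair effects are present. This is so when the pair effects are unrestricted. Their own principle of sparsity, however, suggests an intermediate model in which at most $s$ pairs have an effect, of arbitrary size, and the researcher does not know which ones. How large can $s$ be?

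One cannot go far by recovering all the coefficients. An exporter dummy is the sum of $N-1$ pair dummies, so the fixed effects are not identified once $2s\ge N-1$. We show that $\beta$ survives up to $s$ of order $N^2$, and we find the exact thresholds.

1. For every placement of the countries on the globe, $\beta$ is identified up to $s=(1/2-o(1))n$.
2. The error can be bounded uniformly over placements if and only if $2s<u(N)$, where $u(N)\sim n/4$ is defined in (2.3). This holds for each $N\geq 5$.
3. If the locations have a nondegenerate limiting distribution, the error stays bounded for all shares below $1/2$ exactly when that distribution has no atoms.
4. Below these thresholds, and with $q$ error moments, the minimax rate is $n^{-1/2}+(s/n)^{1-1/q}$.

The number $1/8$ comes from geometry. Country effects can reproduce the log distances among four points of a sphere, but never among five.

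**Related Literature.** The classical way to estimate the coefficient of a time-invariant regressor uses instruments [Hausman and Taylor (1981)]. Identification by limiting the number of exceptions is familiar from error correction [Candès and Tao (2005)] and from the majority rule for invalid instruments [Kang, Zhang, Cai, and Small (2016)]. The identification criterion in our Theorem 1 is the same counting argument.

Penalized estimation of sparse outliers is studied by [She and Owen (2011)], [Nguyen and Tran (2013)] and [Dalalyan and Thompson (2019)]. The guarantees in this line recover the whole coefficient vector, which is impossible in (1.1) when $2s\ge N-1$. [Terbeck and Davies (1998)] characterize the interaction patterns that can be identified in a two-way table. Our thresholds lie far outside that range. The closest results on slopes are the high-breakdown panel estimators of [Bramati and Croux (2007)] and [Aquaro and Čížek (2013)], which have one family of fixed effects and impose conditions on the regressors. More recently, [Egger, Ji, and Wang (2026)] study heavy tails in gravity models, and [Diakonikolas, Iakovidis, Kane, and Liu (2026)] study mean-shift contamination of a location model.

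Our estimator combines known devices: tetrad differences [Head, Mayer, and Ries (2010)], trimmed means [see Lugosi and Mendelson (2021)], and least quantile regression [Rousseeuw (1984)]. The use of Turán's theorem to count distances goes back to [Erdős, Meir, Sós, and Turán (1972)]. Our contribution is to prove the required design conditions for every geography, with exact constants. We are not aware of an earlier result of this kind for two crossed families of fixed effects.

**Organization:** Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the main results, and Section 5 gives the geometric facts behind them. Section 6 interprets the results for trade data. Section 7 concludes, and all proofs are in the appendix.

## 2 The Model Framework

A *geography* $\mathcal P=(P_1,\dots,P_N)$ consists of $N\ge5$ distinct points of the unit sphere in $\mathbb R^3$. Let $\theta_{ij}\in(0,\pi]$ be the great-circle distance between $P_i$ and $P_j$, and let $d_{ij}=\log\theta_{ij}$. The geography is observed and nonrandom. A *pair* always means an ordered pair $(i,j)$ with $i\neq j$.

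Averaging (1.1) over time gives

$$\bar y_{ij}=\beta d_{ij}+\bar\alpha_i+\bar\gamma_j+\mu_{ij}+e_{ij},\qquad e_{ij}=\frac1T\sum_{t=1}^T\varepsilon_{ijt}.\tag{2.1}$$

**Assumption 1 (Sparsity and Moments).** (1) At most $s$ of the $\mu_{ij}$ are nonzero. (2) The $e_{ij}$ are independent with mean zero, and $\|e_{ij}\|_{L^q}\le\sigma$ for some $q\in[2,\infty]$ and $\sigma>0$.

Nothing is assumed about $\alpha_{it}$, $\gamma_{jt}$, or the sizes of the $\mu_{ij}$. Heteroskedasticity and serial correlation within a pair are allowed. We call $\beta$ *identified* if it is determined by the distribution of the data. The minimax risk is

$$R(\mathcal P,s)=\inf_{\widehat\beta}\ \sup\ E|\widehat\beta-\beta|,$$

where the supremum is over all parameters and error laws satisfying Assumption 1.

For an integer $0\le h<n$, define the *rigidity* of the regressor by

$$D(h)=\min_{a,b\in\mathbb R^N}\Big\{\text{the $(h+1)$-th largest of the } n \text{ numbers } |d_{ij}-a_i-b_j|\Big\}.\tag{2.2}$$

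Set $D(h)=0$ for $h\ge n$. Thus $D(h)$ measures how closely country effects can imitate distance when $h$ pairs are ignored. The minimum is attained, because it is the least of the values of finitely many linear programs. We also use the residual variance of distance and a measure of clustering:

$$V^2=\min_{a,b}\frac1n\sum_{i\ne j}(d_{ij}-a_i-b_j)^2,\qquad \eta(\rho)=\frac{\#\{(i,j)\in\{1,\dots,N\}^2:\theta_{ij}<\rho\}}{N^2}.$$

The count in $\eta(\rho)$ includes the diagonal.

Finally, split $N$ into four integers $N_1,\dots,N_4$ that differ by at most one, and put

$$u(N)=\sum_{c=1}^4N_c(N_c-1).\tag{2.3}$$

Then $u(N)-u(N-1)=2\lfloor (N-1)/4\rfloor$ and $N^2/4-N\le u(N)\le n/4$.

## 3 Overview of the Method

The method has four steps. It takes as input the bound $s$ and two integers $k$ and $h$, specified in Theorem 3. It does not use $\sigma$ or $q$.

**Step 1:** Compute the time averages $\bar y_{ij}$.

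**Step 2:** A *tetrad* is a list $Q=(i,i',j,j')$ of four distinct countries. For an array $x$, write
$$x_Q=x_{ij}-x_{ij'}-x_{i'j}+x_{i'j'}.$$
This difference removes the country effects. There are $L_0=n(N-2)(N-3)$ tetrads. Let $\mathcal Q$ consist of the $L=\lceil L_0/15\rceil$ tetrads with the largest $|d_Q|$.

**Step 3:** If $s\le n/240$, put $\ell=4s(N-2)(N-3)$. Discard the $\ell$ largest and the $\ell$ smallest of the ratios $\bar y_Q/d_Q$, $Q\in\mathcal Q$. Let $\widehat\beta$ be the average of the rest.

**Step 4:** If $s>n/240$, consider each set $B$ of $k$ countries. Choose $(\beta,a,b)$ to minimize the $(h+1)$-th largest of $|\bar y_{ij}-\beta d_{ij}-a_i-b_j|$ over the pairs in $B$. Call the resulting slope $\widehat\beta_{B,h}$. Let $\widehat\beta$ be the median of these slopes over all $B$.

Any measurable rule may be used to break ties. For fixed $k$, the number of operations is polynomial in $N$.

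## 4 The Main Theory

The first result reduces the statistical problem to the function $D$. It holds for any time-invariant regressor $d$, including a trade agreement dummy. We read $1/0$ as $\infty$.

**Theorem 1 (A Given Design).** *Under Assumption 1, $\beta$ is identified if and only if $D(2s)>0$. Furthermore, for integers $g$,*

$$R(\mathcal P,s)\le\frac{2\sigma\,(n/g)^{1/q}}{D(2s+2g-2)}\qquad\text{if } g\ge1,\tag{4.1}$$

$$R(\mathcal P,s)\ge\frac{\sigma\{n^{-1/2}+(g/n)^{1-1/q}\}}{50\,D(2s-2g)}\qquad\text{if } 0\le g\le s.\tag{4.2}$$

The proof is in Appendix A.1. Taking $g$ to be a small multiple of $n$ shows that the risk behaves like $\sigma/D(2s)$, up to a small change in the share $s/n$. The next theorem, our main result, locates the thresholds for distance.

**Theorem 2 (Exact Thresholds).** *Let Assumption 1 hold.*

*(i) If $2s<n-2N^{13/7}-6N$, then $\beta$ is identified for every geography. If $2s\ge n$, it is identified for none.*

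*(ii) We have $\sup_{\mathcal P}R(\mathcal P,s)<\infty$ if and only if $2s<u(N)$. In that case, for an absolute constant $C$,*
$$\sup_{\mathcal P}R(\mathcal P,s)\le C\sigma\Big(\frac{n}{u(N)-2s}\Big)^{1/q}.$$

The proof is in Appendix A.2.

**Remark 1.** With bounded errors ($q=\infty$), the worst-case risk is at most $C\sigma$ for every $s<u(N)/2$, and it is infinite at the next integer. The failure is not caused by ignorance of the error law, since it is proved with one fixed bounded density.

**Theorem 3 (Minimax Rate).** *Fix $\epsilon\in(0,1/8)$. There are an integer $k$ and a number $\eta_0>0$, depending only on $\epsilon$, with the following property. Let Assumption 1 hold and $N\ge k$, and suppose that either*

*(a) $\tau=1/8$ and the geography is arbitrary, or*

*(b) $\tau=1/2$ and $\eta(\rho)\le\eta_0$ for some $\rho>0$.*

*If $s\le(\tau-\epsilon)n$, then the estimator of Section 3 with $h=\lfloor(\tau-\epsilon/2)k(k-1)\rfloor$ satisfies*
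$$E|\widehat\beta-\beta|\le C\sigma\{n^{-1/2}+(s/n)^{1-1/q}\}.$$
*The constant $C$ depends only on $\epsilon$ in case (a), and only on $(\epsilon,\rho)$ in case (b). Conversely, for every geography and every $s$,*
$$R(\mathcal P,s)\ge\frac{\sigma}{50V}\{n^{-1/2}+(s/n)^{1-1/q}\}.$$

The proof is in Appendix A.3. The two bounds match for all geographies with bounded $V$. Such geographies exist for every $N$, because $d_{ij}$ has a finite second moment when locations are drawn uniformly. The rate is therefore also minimax over all geographies.

**Corollary 1 (The Role of Clustering).** *Fix $\sigma$ and $q$. Suppose that the empirical distribution of the locations converges weakly to a law $\nu$ that is not a point mass. Then $R(\mathcal P,\lfloor\tau n\rfloor)$ is bounded as $N\to\infty$ for every $\tau<1/2$ if and only if $\nu$ has no atoms.*

For inference, define weights $w_{ij}$ by the identity
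$$\sum_{i\ne j} w_{ij}x_{ij}=\frac1{L-2\ell}\sum_{Q\in\mathcal Q}\frac{x_Q}{d_Q}\qquad\text{for all arrays }x.$$

**Corollary 2 (Asymptotic Normality).** *Let Assumption 1 hold with fixed $\sigma$ and $q>2$. Suppose that $V$ is bounded, the variances of the $e_{ij}$ are bounded away from zero, and $s=o(n^{(q-2)/(2q-2)})$, where the exponent is $1/2$ for $q=\infty$. Then*
$$(\widehat\beta-\beta)\Big/\Big(\sum w_{ij}^2\operatorname{Var}(e_{ij})\Big)^{1/2}\leadsto N(0,1).$$

Both corollaries are proved in Appendix A.4. Replacing each variance by $\sigma^2$ gives an asymptotically valid interval of length $O(n^{-1/2})$. By Theorem 3, the root-$n$ rate is unattainable if $s$ has larger order than $n^{(q-2)/(2q-2)}$.

## 5 Sufficient Conditions for Rigidity

Theorems 2 and 3 rest on two lower bounds for $D$. The first needs no condition at all.

**Proposition 1 (Every Geography).** *There is an absolute constant $\delta_1>0$ such that, for every geography and all $a,b\in\mathbb R^N$, at least $u(N)$ pairs satisfy $|d_{ij}-a_i-b_j|>\delta_1$. In particular, $D(u(N)-1)\ge\delta_1$.*

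The constant does not depend on $N$. In contrast, Appendix A.2 shows that $D(u(N))$ can be arbitrarily small. The second bound improves on the first when few countries are close together.

**Proposition 2 (Dispersed Geographies).** *For each $\rho>0$ there is $\delta(\rho)>0$ such that, for every geography and all $a,b\in\mathbb R^N$, at most $(276\,\eta(\rho))^{1/119}N^2$ pairs satisfy $|d_{ij}-a_i-b_j|\le\delta(\rho)$.*

The proofs are in Appendices A.5 and A.6.

## 6 Pair Effects in Gravity Analysis of Trade

With $N=200$ countries there are 39,800 pairs. The fixed effects cease to be identified at $s=100$. Theorem 2 (ii) bounds the error in $\beta$, for every geography, up to $s=4{,}899$.

The exceptional pairs may reflect borders, colonial ties, embargoes or agreements, observed or not. Our upper bounds use only the number of such pairs. They remain valid if the effects vary over time, or if both the pairs and their effects depend on the errors.

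The worst geography has a simple description. Suppose that the countries form four small continents of equal size at the vertices of a regular tetrahedron. All intercontinental distances are then nearly equal, so only the quarter of pairs within continents carries information about $\beta$. Effects on half of those pairs can imitate any value of $\beta$, which gives the share $1/8$. Proposition 1 says that no other arrangement is worse, however many scales it involves.

It matters that the same countries export and import. If the exporters lay in one small region and the importers in another, distance would be nearly constant, and no uniform bound would hold even with $s=0$.

## 7 Discussions

Sparse pair effects do not destroy the distance coefficient. The limiting share is one half for identification, one eighth for estimation over all geographies, and one half again for estimation without clustering.

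Several limitations remain. The thresholds are sharp, but the other constants are not optimized, and Step 4 establishes polynomial-time attainability without being a practical algorithm. The researcher must supply $s$, and also $\sigma$ for the interval. We have only an upper bound on the rate at which the risk grows as $2s$ approaches $u(N)$. Population-weighted distances, and joint estimation of several bilateral coefficients, are not covered by our geometric results.

# Mathematical Appendix

We use two classical results.

- [Turán (1941)]: a graph on $N$ vertices with no complete subgraph on five vertices has at least $u(N)/2$ unordered nonadjacent pairs.
- [Kővári, Sós, and Turán (1954)]: an $N\times N$ zero-one matrix with no $7\times17$ submatrix of ones contains at most $16^{1/7}N^{13/7}+6N$ ones.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Suppose that two parameter values with different $\beta$ give the same distribution. Their means in (2.1) then agree. Dividing the difference by the difference in $\beta$ shows that $d_{ij}=a_i+b_j$ outside at most $2s$ pairs, so $D(2s)=0$. Conversely, if $D(2s)=0$, the two parameter values (B.1) below, with $g=0$, have equal means. With the same error law they give the same distribution.

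For (4.1), we may assume $2s+2g-2<n$. Let $H$ be the $g$-th largest of the $|e_{ij}|$. At most $s+g-1$ pairs have $|\mu_{ij}+e_{ij}|>H$. Lemma 4, applied to all countries with $h=s+g-1$, bounds the error by $2H/D(2s+2g-2)$. For finite $q$ we have $H^q\le g^{-1}\sum|e_{ij}|^q$, so $EH\le\sigma(n/g)^{1/q}$. The same bound is immediate for $q=\infty$.

For (4.2), take $(a,b)$ attaining $D(2s-2g)$, and let $S$ be the $2s-2g$ pairs with the largest absolute residuals. If $2s-2g\ge n$, let $S$ be all pairs. Apply Lemma 5 and let $v$ decrease to $D(2s-2g)$. ∎

### A.2 Proof of Theorem 2

(i) Fix $a$ and $b$. Consider the zero-one matrix with zero diagonal whose ones mark the pairs with $d_{ij}=a_i+b_j$. The rows and columns of any submatrix of ones belong to disjoint sets of countries. By Lemma 3, there is no such submatrix of size $7\times17$. Hence there are at most $2N^{13/7}+6N$ ones, and $D(2s)>0$ under the stated condition. If $2s\ge n$, then $D(2s)=0$. Theorem 1 gives both claims.

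(ii) If $2s<u(N)$, take $g=\lceil (u(N)-2s)/2\rceil$. Then $2s+2g-2\le u(N)-1$, and the bound follows from (4.1) and Proposition 1.

Now let $2s\ge u(N)$. Place $N_1,\dots,N_4$ distinct points in caps of radius $\rho$ around the vertices of an inscribed regular tetrahedron. Exactly $u(N)$ pairs lie within caps. For all other pairs, $d_{ij}$ equals a common constant up to $O(\rho)$. Thus $D(2s)\le D(u(N))=O(\rho)$. By (4.2) with $g=0$, the risk diverges as $\rho\to0$. ∎

### A.3 Proof of Theorem 3

The lower bound is Lemma 5 with $S=\emptyset$, $g=s$ and $v=V$. Here $V>0$ by Proposition 1. We prove the upper bound in two cases.

**Case 1: $s\le n/240$.** By Lemma 2, $|d_Q|>\delta_0/2$ for all $Q\in\mathcal Q$. Put $\xi_Q=e_Q/d_Q$, so that $\|\xi_Q\|_{L^q}\le8\sigma/\delta_0$.

Each pair enters $4(N-2)(N-3)$ tetrads. Hence $\bar y_Q/d_Q-\beta=\xi_Q$ for all but at most $\ell$ tetrads, and $\ell/L\le60s/n\le1/4$. For $\ell<m\le L-\ell$, the $m$-th smallest of the numbers $\bar y_Q/d_Q-\beta$ therefore lies between the order statistics $\xi_{(m-\ell)}$ and $\xi_{(m+\ell)}$.

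It follows that $(L-2\ell)(\widehat\beta-\beta)$ lies between the sum of the $L-2\ell$ smallest $\xi_Q$ and the sum of the $L-2\ell$ largest. Each of these sums omits $2\ell$ terms of $\sum_{\mathcal Q}\xi_Q$. By Hölder's inequality, the omitted terms total at most $(2\ell)^{1-1/q}(\sum_{\mathcal Q}|\xi_Q|^q)^{1/q}$ in absolute value, with the usual reading for $q=\infty$. Consequently,

$$\widehat\beta-\beta=\sum w_{ij}e_{ij}+\Gamma,\qquad E|\Gamma|\le\frac{16\sigma}{\delta_0}\Big(\frac{120s}{n}\Big)^{1-1/q}.\tag{A.1}$$

Moreover,

$$|w_{ij}|\le\frac2L\cdot\frac{4L_0}{n}\cdot\frac2{\delta_0}\le\frac{240}{n\delta_0}.\tag{A.2}$$

The linear term thus has standard deviation at most $240\sigma/(\delta_0\sqrt n)$, which proves the bound.

**Case 2: $s>n/240$.** It suffices to show $E|\widehat\beta-\beta|\le C\sigma$. Let $m=k(k-1)$, and let $D_B$ and $\eta_B$ be the quantities of Section 2 computed on a set $B$ of $k$ countries.

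We first count pair effects in $B$. Draw $k$ countries without replacement, and let $X$ be the share of their $m$ pairs that have an effect. Then $EX\le\tau-\epsilon$. Among the $m^2$ covariances in $\operatorname{Var}X$, a share at most $4/k$ involve overlapping positions, and each of those is at most $1/4$. Each of the others is at most
$$\frac{n}{(N-2)(N-3)}-1\le\frac{12}N\le\frac{12}k.$$
So $\operatorname{Var}X\le13/k$. If $k\ge416/\epsilon^2$, Chebyshev's inequality shows that at least $7/8$ of the sets $B$ contain at most $h$ pair effects.

We next show that $D_B(2h)\ge\delta$ for at least $7/8$ of the sets.

- In case (a), $u(k)\ge k^2/4-k>(1/4-\epsilon)m\ge2h$. Proposition 1 gives the claim for every $B$, with $\delta=\delta_1$.
- In case (b), the average of $\eta_B(\rho)$ over $B$ is at most $1/k+\eta_0$. So $\eta_B(\rho)\le8(1/k+\eta_0)$ for at least $7/8$ of the sets. Choose $k$ large and $\eta_0$ small, so that $\{2208(1/k+\eta_0)\}^{1/119}k^2<\epsilon m$. Since $2h\le(1-\epsilon)m$, Proposition 2 gives the claim with $\delta=\delta(\rho)$.

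Let $H_B$ be the largest $|e_{ij}|$ within $B$, and let $\bar H$ be its average over $B$. By Lemma 4, at least $3/4$ of the sets satisfy $|\widehat\beta_{B,h}-\beta|\le2H_B/\delta$. Fewer than $1/4$ have $H_B>4\bar H$. Hence more than half of the slopes lie within $8\bar H/\delta$ of $\beta$, and so does their median. Finally, $E\bar H\le\sigma\sqrt m$. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* If $\nu$ has no atoms, then $\limsup_N\eta(\rho)\le(\nu\otimes\nu)\{\theta\le\rho\}$, which tends to zero with $\rho$. Case (b) of Theorem 3 then applies for every $\epsilon$.

Suppose instead that $\nu$ has an atom of mass $p$ at $P^*$. Choose $\kappa>0$ so that the points farther than $\kappa$ from $P^*$ have mass $p'>0$. Fix $\rho<\kappa/2$. At least $(pp'-o(1))n$ pairs have $\theta(P_i,P^*)<\rho$ and $\theta(P_j,P^*)>\kappa$. On these pairs,
$$|d_{ij}-\log\theta(P^*,P_j)|\le2\rho/\kappa,$$
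and the subtracted term depends only on $j$.

Take $\tau=1/2-pp'/8$, $s=\lfloor\tau n\rfloor$ and $g=\lfloor pp'n/8\rfloor$. Then $2s-2g\ge(1-pp'/2)n-2$, so $\limsup_N D(2s-2g)\le2\rho/\kappa$. Since $\rho$ is arbitrary, (4.2) shows that the risk diverges. ∎

*Corollary 2.* For large $N$, Step 3 applies, and $\Gamma=o_p(n^{-1/2})$ in (A.1). For all $a$ and $b$,
$$\sum w_{ij}(d_{ij}-a_i-b_j)=\frac L{L-2\ell}\ge1.$$
The Cauchy–Schwarz inequality gives $\sum w_{ij}^2\ge1/(nV^2)$. Together with (A.2), this verifies Lyapunov's condition with exponent $\min(q,3)$. ∎

### A.5 Proof of Proposition 1

Let $\delta_1=\delta_0/3$, with $\delta_0$ from Lemma 1. Call a pair *missed* if $|d_{ij}-a_i-b_j|>\delta_1$. Put
$$c_i=\frac{a_i+b_i}2,\qquad \omega_i=\frac{a_i-b_i}2,\qquad x_{ij}=d_{ij}-c_i-c_j.$$
Since $d$ is symmetric, the residuals of $(i,j)$ and $(j,i)$ are $x_{ij}-(\omega_i-\omega_j)$ and $x_{ij}+(\omega_i-\omega_j)$. If $|\omega_i-\omega_j|>\delta_1$, at least one of these two pairs is missed.

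We use induction on $N$. The claim is trivial for $N\le4$, where $u(N)=0$.

Suppose first that $\max\omega_i-\min\omega_i>2\delta_1$. Take one country attaining the maximum and one attaining the minimum. Each of the other $N-2$ countries differs in $\omega$ by more than $\delta_1$ from at least one of them, and the two also differ from each other. So one of the two belongs to at least $N/2$ missed pairs. Delete it and apply the induction hypothesis. This suffices, because $N/2\ge u(N)-u(N-1)$.

Suppose next that $\max\omega_i-\min\omega_i\le2\delta_1$. Join $i$ and $j$ by an edge if $|x_{ij}|\le\delta_0$. By Lemma 1, this graph has no complete subgraph on five vertices. By Turán's theorem, it has at least $u(N)/2$ unordered nonadjacent pairs. For each of them, both residuals exceed $\delta_0-2\delta_1=\delta_1$ in absolute value. Hence at least $u(N)$ pairs are missed. ∎

### A.6 Proof of Proposition 2

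For a list of $7+17$ distinct points, consider $\min_{a,b}\max|d_{ij}-a_i-b_j|$, where $i$ runs over the first seven points and $j$ over the last seventeen. This function is continuous, and it is positive by Lemma 3. The lists with all mutual distances at least $\rho$ form a compact set. Let $\delta(\rho)$ be half the minimum of the function on this set, or $1$ if the set is empty.

Fix $a$ and $b$. Let $W(i,j)$ indicate that $i\ne j$ and $|d_{ij}-a_i-b_j|\le\delta(\rho)$, and let $p=N^{-2}\sum W(i,j)$. Draw $i_1,\dots,i_7,j_1,\dots,j_{17}$ independently and uniformly. Two applications of Jensen's inequality give

$$E\prod_{l,l'}W(i_l,j_{l'})=E\Big[\Big(E_j\prod_{l}W(i_l,j)\Big)^{17}\Big]\ge\Big(E_j\big(E_iW(i,j)\big)^7\Big)^{17}\ge p^{119}.$$

When the product equals one, two of the 24 points are at distance less than $\rho$. That event has probability at most $\binom{24}2\eta(\rho)=276\,\eta(\rho)$. ∎

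## B Auxiliary Lemmas

### B.1 Five Points

**Lemma 1.** *There is an absolute constant $\delta_0>0$ such that no five distinct points of the sphere and real numbers $c_1,\dots,c_5$ satisfy $|d_{ij}-c_i-c_j|\le\delta_0$ for all $i\ne j$.*

*Proof.* Otherwise there is a sequence of configurations with $\theta_{ij}/(r_ir_j)\to1$, where $r_i=e^{c_i}$. Relabel so that $r_1\ge\dots\ge r_5$, and pass to a subsequence along which $\theta_{ij}\to\theta^*_{ij}\in[0,\pi]$. Define
$$f(\theta)=\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^2,\qquad f(0)=1.$$
This function is positive and decreasing on $[0,\pi]$. It satisfies $2(1-\cos\theta)=\theta^2f(\theta)$ and $f(\theta/2)/f(\theta)=\cos^{-2}(\theta/4)$.

The $5\times5$ matrix with entries $2(1-\langle P_i,P_j\rangle)/(r_ir_j)^2$ has rank at most four. It converges to the matrix $A$ with zero diagonal and off-diagonal entries $f(\theta^*_{ij})$. Hence $A$ is singular. We now show that it is not.

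For $l\ge3$, the triangle inequality $\theta_{12}\le\theta_{1l}+\theta_{2l}$ gives $r_l\ge(1/2-o(1))r_2$. Therefore
$$\theta^*_{1l}\in[\theta^*_{12}/2,\ \theta^*_{12}]\quad(l\ge2),\qquad \theta^*_{jl}\in[\theta^*_{23}/4,\ \theta^*_{23}]\quad(2\le j<l).$$
Also $\theta^*_{23}\le\theta^*_{13}\le\theta^*_{12}$. A spherical triangle has perimeter at most $2\pi$, so $\theta^*_{23}\le2\pi/3$.

It follows that the off-diagonal entries in the first row of $A$ lie within a factor $\cos^{-2}(\pi/4)=2$ of one another. The off-diagonal entries of the lower $4\times4$ block lie within a factor
$$\cos^{-2}(\pi/6)\cos^{-2}(\pi/12)=\tfrac{16}3(2-\sqrt3)<\tfrac{13}9.$$

Rescale rows and columns $2,\dots,5$ by one positive number, and the first row and column by another, so that both ranges have midpoint one. The result is $J-I+F$, where $J$ is the matrix of ones and $F$ is symmetric with zero diagonal. Its entries satisfy $|F_{1l}|\le1/3$ and $|F_{jl}|\le2/11$ for $j,l\ge2$.

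For a unit vector $z$, put $x=|z_1|$ and $y=\|(z_2,\dots,z_5)\|$. Then
$$|z'Fz|\le\tfrac43xy+\tfrac6{11}y^2\le x^2+\big(\tfrac49+\tfrac6{11}\big)y^2=x^2+\tfrac{98}{99}y^2.$$
This is less than one if $y>0$, and $z'Fz=0$ if $y=0$. So $\|F\|<1$. The eigenvalues of $J-I$ are $4$ and $-1$, and thus $J-I+F$ is nonsingular. This is a contradiction. ∎

### B.2 Informative Tetrads

**Lemma 2.** *In every geography, at least $1/15$ of the tetrads satisfy $|d_Q|>\delta_0/2$.*

*Proof.* Suppose that all tetrads within some five countries have $|d_Q|\le\delta_0/2$. Put $c_i^{jl}=(d_{ij}+d_{il}-d_{jl})/2$ for distinct $i,j,l$ among them. Replacing one superscript changes $c_i^{jl}$ by half of a tetrad difference. So any two choices of superscripts give values within $\delta_0/2$ of each other.

Fix one choice $c_i$ for each $i$. Since $d_{ij}=c_i^{jl}+c_j^{il}$, we get $|d_{ij}-c_i-c_j|\le\delta_0$, contrary to Lemma 1.

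Every five countries therefore contain a tetrad with $|d_Q|>\delta_0/2$. The value $|d_Q|$ is unchanged by swapping $i$ with $i'$, swapping $j$ with $j'$, or swapping $(i,i')$ with $(j,j')$. So at least 8 of their 120 tetrads qualify. Averaging over sets of five countries completes the proof. ∎

### B.3 Exact Additivity

**Lemma 3.** *There are no disjoint sets $A$ and $B$ of 7 and 17 distinct points such that $d_{ij}=a_i+b_j$ for all $i\in A$ and $j\in B$.*

*Proof.* Suppose that $\theta_{ij}=c_i\phi_j$ on $A\times B$, with positive $c_i$ and $\phi_j$. Three distinct points of a sphere are not collinear. So at most two unit vectors have prescribed inner products with two of their differences.

If three of the $c_i$ coincide, each $P_j$ with $j\in B$ is orthogonal to the differences of the corresponding three points. Then $|B|\le2$, a contradiction.

Otherwise four of the $c_i$ are distinct, say $c_1<\dots<c_4$. Take a nontrivial relation $\sum_{i\le4}\lambda_iP_i=0$. Its inner product with $P_j$ shows that
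$$G(\phi)=\sum_{i\le4}\lambda_i\cos(c_i\phi)$$
vanishes at each $\phi_j$. Note that $\phi_j\in(0,\pi/c_4]$.

For $0<c\le c_4$, the function $w(\phi)=\sin(c\phi)$ is positive on $(0,\pi/c_4)$, and every smooth $\psi$ satisfies
$$\psi''+c^2\psi=w^{-1}\big(w^2(\psi/w)'\big)'.$$
By Rolle's theorem, the operator $\psi\mapsto\psi''+c^2\psi$ reduces the number of zeros in this interval by at most two.

Choose $i_0$ with $\lambda_{i_0}\ne0$, and apply to $G$ the three operators with $c=c_i$, $i\ne i_0$. The result is a nonzero multiple of $\cos(c_{i_0}\phi)$, which has at most one zero in the interval. So $G$ has at most seven zeros there, and the $\phi_j$ take at most eight values, counting the right endpoint.

Each value fixes the inner products of $P_j$ with $P_1,P_2,P_3$, and so belongs to at most two points. Hence $|B|\le16$, a contradiction. ∎

### B.4 Least Quantile Regression

**Lemma 4.** *Let $B$ be a set of countries with more than $2h$ pairs. If at most $h$ of its pairs have $|\mu_{ij}+e_{ij}|>H$, then $D_B(2h)\,|\widehat\beta_{B,h}-\beta|\le2H$.*

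*Proof.* The criterion is at most $H$ at the true parameters, and hence also at the minimizer. Outside at most $2h$ pairs, both residuals are at most $H$ in absolute value. On the remaining pairs,
$$|(\widehat\beta_{B,h}-\beta)d_{ij}+(\widehat a_i-\bar\alpha_i)+(\widehat b_j-\bar\gamma_j)|\le2H.$$
If $\widehat\beta_{B,h}\ne\beta$, divide by $|\widehat\beta_{B,h}-\beta|$ and use (2.2). ∎

### B.5 Lower Bounds

**Lemma 5.** *Let $0\le g\le s$ be integers, let $r_{ij}=d_{ij}-a_i-b_j$ for some $a$ and $b$, and let $S$ be a set of at most $2(s-g)$ pairs. If $v>0$ and $n^{-1}\sum_{(i,j)\notin S}r_{ij}^2\le v^2$, then*
$$R(\mathcal P,s)\ge\frac{\sigma}{50v}\{n^{-1/2}+(g/n)^{1-1/q}\}.$$

*Proof.* We take effects and errors that are constant over time, so the data reduce to (2.1). We use the two-point bound. If the laws of the data under $\beta=0$ and $\beta=\Delta$ are at total variation distance $\mathrm{TV}$, then $R\ge\Delta(1-\mathrm{TV})/2$. Either law may be a mixture over admissible parameters.

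Split $S$ into sets $S_0$ and $S_1$ of size at most $s-g$, and compare

$$\begin{aligned}
&\beta=0, &&\bar\alpha=\bar\gamma=0, &&\mu=\Delta r\,\mathbb 1_{S_0};\\
&\beta=\Delta, &&(\bar\alpha,\bar\gamma)=-\Delta(a,b), &&\mu=-\Delta r\,\mathbb 1_{S_1}.
\end{aligned}\tag{B.1}$$

The two means agree on $S$. Outside $S$, they are $0$ and $\Delta r_{ij}$.

*The first term.* Let the errors have density $\sigma^{-1}\cos^2(\pi x/2\sigma)$ on $[-\sigma,\sigma]$. Its square root has a derivative of $L^2$ norm $\pi/(2\sigma)$. Bounding total variation by Hellinger distance gives $\mathrm{TV}\le\pi\Delta v\sqrt n/(2\sigma)$. The choice $\Delta=\sigma/(\pi v\sqrt n)$ yields $R\ge\sigma/(4\pi v\sqrt n)$.

*The second term.* Let $g\ge1$, and let $q'\in[1,2]$ be the conjugate exponent of $q$. For pairs outside $S$, put
$$p_{ij}=\min\Big\{1,\ \frac g{4n}\Big(\frac{|r_{ij}|}v\Big)^{q'}\Big\},\qquad \Delta=\frac\sigma{2v}\Big(\frac g{4n}\Big)^{1/q'}.$$
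Jensen's inequality gives $\sum p_{ij}\le g/4$. Let the $W_{ij}$ be independent, equal to $\Delta r_{ij}/p_{ij}$ with probability $p_{ij}$ and to zero otherwise. Set $W_{ij}=0$ when $r_{ij}=0$.

Under the second line of (B.1), take $e_{ij}=W_{ij}-\Delta r_{ij}$ outside $S$ and $e_{ij}=0$ on $S$. These errors have mean zero. They vanish when $p_{ij}\in\{0,1\}$. Otherwise $\|W_{ij}\|_{L^q}=\sigma/2$, so $\|e_{ij}\|_{L^q}\le\sigma$. The data outside $S$ equal $W$.

Under the first line of (B.1), take zero errors and add the pair effects $W$ outside $S$, conditioned to have at most $g$ nonzero entries. There are then at most $s$ pair effects. By Markov's inequality, the conditioning event has probability at least $3/4$. Thus $\mathrm{TV}\le1/4$, and
$$R\ge\frac{3\Delta}8\ge\frac{3\sigma}{64v}\Big(\frac gn\Big)^{1-1/q}.$$

Averaging the two bounds proves the lemma. ∎
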